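# A Short Convergence Proof for Bayesian Risk-Sensitive Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov decision processes with unknown transition probabilities, in which a coherent risk measure over the Bayesian posterior is applied to a general loss. Wang, Lin and Zhou (2025) proposed a projected policy gradient method for this problem. Their main theorem is a stationarity rate of $\mathcal O(T^{-1/2}+r^{-1/2})$ for $T$ iterations with $r$ samples each. We derive this rate from two elementary steps: a derivative vanishes at a minimum, and one square is expanded. The algorithm, step size and output rule are unchanged. The printed theorem needs a correction at the boundary of the parameter set, as we show by an example. Our statement makes this correction and gives the printed one under the feasibility condition that its proof uses implicitly. We also give short proofs of consistency and of global convergence in the episodic setting.

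## 1 Introduction

A Markov decision process (MDP) is usually solved for a known transition law and an expected total cost. Applications often supply neither. An inspection robot, for example, may have to spread its visits evenly over a building while learning from a few trials how often its wheels slip. Its loss is nonlinear in the visit frequencies, and its model is uncertain.

Each difficulty has its own literature. Model uncertainty is treated by robust MDPs (Iyengar, 2005) and Bayesian risk MDPs (Lin et al., 2022). Convex losses of the occupancy measure are treated by Zhang et al. (2020, 2021), and policy gradients for coherent risk measures by Tamar et al. (2015). Wang, Lin and Zhou (2025), hereafter WLZ, address both difficulties together. They obtain a gradient formula from Lagrangian duality and an envelope theorem for saddle points, and then apply a descent argument.

The closest work to our proof concerns constrained stochastic optimization, where the rate is known for smooth objectives (Ghadimi et al., 2016; Xu et al., 2019). Those proofs have two stages. They first bound the lengths of the steps and then convert step lengths into stationarity. We compare the objective with its tangent at the *new* iterate. At the step size of WLZ the step length then cancels, so the first stage is unnecessary. Appendix A gives a detailed comparison and the origins of the ideas we use.

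Our contributions are the following. (1) We prove the main theorem of WLZ from one deterministic inequality, Lemma 4.1, and an elementary derivation of the gradient. The complete proof is in Appendices B.1–B.3. (2) We show that the printed bound on the gradient norm is false in general, and that it holds once the part of the gradient blocked by the constraint is removed. (3) We prove the episodic results with the same correction, allowing data that depend on earlier policies. Theorems are numbered as in WLZ, but no result of that paper is used.

## 2 Problem Formulation

Fix finite state and action spaces, an initial distribution and a discount factor $\gamma\in(0,1)$. Transition kernels $P_\theta$ are indexed by $\theta\in\Theta$, with true value $\theta^*$. Policies $\pi_\alpha$ are indexed by $\alpha\in W\subset\mathbb R^d$. As in WLZ, $W$ is bounded, and we take it to be closed and convex so that the projection in their algorithm is well defined. The occupancy measure and the loss are

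$$
\lambda(\alpha,\theta)_{sa}=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a\mid\pi_\alpha,P_\theta),
\qquad
C(\alpha,\theta)=F(\lambda(\alpha,\theta),P_\theta),
$$

where $F$ is convex in its first argument. Given a posterior $\mu$ and a coherent risk measure $\rho$, the problem is

$$
\min_{\alpha\in W}\ G(\alpha):=\rho_{\theta\sim\mu}\big(C(\alpha,\theta)\big).
$$

Vector norms are Euclidean, and gradients are taken in $\alpha$.

## 3 Policy Gradient Algorithm: Derivation and Estimation

### 3.1 Preliminaries

Let $1\le p<\infty$ and $1/p+1/q=1$. As usual, hypotheses on derivatives at points of $W$ are understood on an open set containing $W$.

**Assumption 3.1.** For every $\alpha$, $C(\alpha,\cdot)\in L_p(\mu)$. For every $\theta$, $C(\cdot,\theta)$ is differentiable and $\|\nabla C(\alpha,\theta)\|\le B$.

This is part of Assumptions 3.1 and 3.2 of WLZ. Like them, we start from the standard dual representation.

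**Theorem 1** (Shapiro et al., 2021, Chapter 6). *For every coherent risk measure $\rho:L_p(\mu)\to\mathbb R$ there is a set $\mathcal U$ of probability densities with respect to $\mu$, with $L_q(\mu)$ norms at most some $B_q<\infty$, such that*

$$
\rho(Z)=\max_{\xi\in\mathcal U}\mathbb E_\mu[\xi Z]\qquad\text{for all }Z\in L_p(\mu).
$$

### 3.2 Derivation of the Policy Gradient

For each $\alpha$, let $\xi_\alpha$ be any maximizer for $Z=C(\alpha,\cdot)$, and put

$$
g(\alpha)=\mathbb E_\mu[\xi_\alpha\nabla C(\alpha,\cdot)].
$$

Note that $\|g(\alpha)\|\le B$. WLZ define their weights by a Lagrangian max–min problem. They are the same weights, because the inner infimum is $\mathbb E_\mu[\xi Z]$ on $\mathcal U$ and $-\infty$ elsewhere.

**Theorem 2** (Policy gradient). *Let Assumption 3.1 hold, and let $\alpha,\beta\in W$.*

*(a) If $G$ is differentiable at $\alpha$, then $\nabla G(\alpha)=g(\alpha)$.*

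*(b) Whether or not $G$ is differentiable,*

$$
G(\beta)-G(\alpha)=\int_0^1\langle g(\alpha+\tau(\beta-\alpha)),\,\beta-\alpha\rangle\,d\tau .
$$

The proof is in Appendix B.1. It needs no description of $\mathcal U$ by constraints, no Slater point and no topology on $\Theta$. WLZ state (a) without the differentiability hypothesis, which cannot be dropped (Section 5). Their convergence theorem already assumes differentiability, and only (a) is needed to prove it.

### 3.3 Full Algorithm and Episodic Setting

Given independent samples $\theta_1,\dots,\theta_r$ from $\mu$, the gradient estimator is

$$
\widehat g(\alpha)=\frac1r\sum_{k=1}^r\xi_\alpha(\theta_k)\nabla C(\alpha,\theta_k).
$$

As in the analysis of WLZ, the values $\xi_\alpha(\theta_k)$ and $\nabla C(\alpha,\theta_k)$ are taken to be exact. All choices made by the algorithm are measurable.

**Algorithm 1** (WLZ). Start at $\alpha_0\in W$. For $t=0,\dots,T-1$, draw $r$ fresh samples and set

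$$
\alpha_{t+1}=\operatorname{Proj}_W\big(\alpha_t-\widehat g(\alpha_t)/\eta\big).
$$

Return $\alpha_{\rm out}$, chosen uniformly from $\alpha_0,\dots,\alpha_{T-1}$.

**Algorithm 2** (WLZ). Start at $\bar\alpha_0\in W$. In episode $i=1,2,\dots$, collect new transitions with policy $\bar\alpha_{i-1}$ and update the posterior to $\mu_i$. Let $G_i$ be the corresponding objective. Run Algorithm 1 on $G_i$ from $\bar\alpha_{i-1}$, with $t_i$ iterations and sample size $r_i$, and call its output $\bar\alpha_i$.

## 4 Convergence Analysis

### 4.1 Estimation Error of the Policy Gradient

**Assumption 4.1.** For all $\alpha\in W$, $\mathbb E_\mu\|\xi_\alpha\nabla C(\alpha,\cdot)-g(\alpha)\|^2\le\sigma$.

This is Assumption 4.1 of WLZ.

**Theorem 3.** *Under Assumptions 3.1 and 4.1, $\mathbb E\|\widehat g(\alpha)-g(\alpha)\|^2\le\sigma/r$ for all $\alpha\in W$.*

### 4.2 Stationary Convergence

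The last hypothesis of the main theorem is Assumption F.1 of WLZ.

**Assumption 4.2.** The gradient $\nabla G$ exists and is $L$-Lipschitz on $W$, where $L>0$.

The gradient need not vanish at a constrained minimizer, so we measure stationarity by the usual first-order residual. For a differentiable function $h$ and $\alpha\in W$, set

$$
\mathcal N(\alpha)=\{w:\langle w,\beta-\alpha\rangle\le0\ \text{ for all }\beta\in W\},
\qquad
R_h(\alpha)=\min_{w\in\mathcal N(\alpha)}\|\nabla h(\alpha)+w\|.
$$

Taking $w=0$ gives $R_h\le\|\nabla h\|$. The definition of $\mathcal N$ and the Cauchy–Schwarz inequality give

$$
\langle\nabla h(\alpha),\alpha-\beta\rangle\le R_h(\alpha)\,\|\alpha-\beta\|\qquad(\beta\in W).\tag{1}
$$

Substituting $\beta=\alpha-\tau\nabla h(\alpha)$ shows that

$$
R_h(\alpha)=\|\nabla h(\alpha)\|\quad\text{whenever }\alpha-\tau\nabla h(\alpha)\in W\text{ for some }\tau>0.\tag{2}
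$$

In particular, the residual equals the gradient norm at every interior point.

**Lemma 4.1** (One step). *Let Assumption 4.2 hold. For any $\alpha\in W$ and $z\in\mathbb R^d$, the point $\alpha^+=\operatorname{Proj}_W(\alpha-z/(2L))$ satisfies*

$$
R_G(\alpha^+)^2\le4L\big(G(\alpha)-G(\alpha^+)\big)+2\|z-\nabla G(\alpha)\|^2 .
$$

Summing this inequality over the iterations gives the main theorem.

**Theorem 4** (Stationary convergence). *Let Assumptions 3.1, 4.1 and 4.2 hold, and put $\Delta=G(\alpha_0)-\inf_WG$. Algorithm 1 with $\eta=2L$ satisfies*

$$
\mathbb E\,R_G(\alpha_{\rm out})\le\frac BT+\sqrt{\frac{4L\Delta}{T}+\frac{2\sigma}{r}}=\mathcal O(T^{-1/2}+r^{-1/2}).
$$

Both proofs are in Appendix B.3.

WLZ state this rate for $\mathbb E\|\nabla G(\alpha_{\rm out})\|$. Their proof substitutes $\alpha_t-\nabla G(\alpha_t)/(3L)$ into a minimum over $W$, and so requires this point to lie in $W$. Under that condition, (2) turns Theorem 4 into their statement. Without it their statement can fail (Section 5), while Theorem 4 still holds. Boundedness of $W$ serves only to make $\Delta$ finite, so the bound on the gradient norm also holds when $W=\mathbb R^d$ and $G$ is bounded below.

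Lemma 4.1 holds for every $z$. Hence Theorem 4 also covers biased estimators, with $\sigma/r$ replaced by a uniform bound on their mean squared error.

### 4.3 Consistency and Global Convergence

In this subsection, Assumptions 3.1, 4.1 and 4.2 hold for every $\mu_i$, with constants $B$, $\sigma_i$ and $L_i$. Write $f=C(\cdot,\theta^*)$, let $\alpha^*$ minimize $f$ on $W$, and set

$$
f^*=f(\alpha^*),\qquad D_i=\sup_W|G_i-f|,\qquad E_i=\sup_W\|\nabla G_i-\nabla f\|\qquad(i\ge1).
$$

**Assumption 4.3.**

1. $\Theta$ is a compact subset of a Euclidean space. The kernels $P_\theta$ are continuous in $\theta$ and have a common support. The prior $\mu_0$ gives positive mass to every neighborhood of $\theta^*$.
2. $C$ and $\nabla C$ are $M$-Lipschitz in $\theta$, uniformly on $W$. The constants $p$ and $B_q$ do not depend on $i$.
3. Given the past and the current pair $(s,a)$, each observed next state has law $P_{\theta^*}(\cdot\mid s,a)$. Almost surely, every pair $(s,a)$ has positive lower limiting frequency in the data.

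Items 1 and 2 are among the conditions used in the consistency proof of WLZ. That proof invokes a lemma of Shapiro et al. (2023) for i.i.d. data. Item 3 holds for i.i.d. data in which every pair has positive probability. For adaptively collected data it is an exploration condition, which WLZ do not state.

**Theorem 5** (Consistency). *Under Assumption 4.3, $D_i\to0$ and $E_i\to0$ almost surely. If $\alpha_i^*$ minimizes $G_i$ on $W$, then $f(\alpha_i^*)\to f^*$ almost surely.*

To pass from stationarity to optimality, we use the following consequence of the local bijection hypothesis of Zhang et al. (2021), which is Assumption F.3 of WLZ. Abbreviate $\lambda(\alpha)=\lambda(\alpha,\theta^*)$.

**Assumption 4.4.** There is a constant $\ell$ such that, for each $\alpha\in W$ and all small enough $\tau>0$, some $\beta_\tau\in W$ satisfies

$$
\lambda(\beta_\tau)=(1-\tau)\lambda(\alpha)+\tau\lambda(\alpha^*),
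\qquad
\|\beta_\tau-\alpha\|\le\ell\,\|\lambda(\beta_\tau)-\lambda(\alpha)\|.
$$

**Theorem 6** (Finite-episode error bound). *Let Assumption 4.4 hold, and put $K=\ell\operatorname{diam}\lambda(W)$ and $E_0=B$. Fix $\epsilon>0$. In episode $i$ use $\eta=2L_i$, and after the posterior update choose positive integers*

$$
t_i\ge\max\left\{\frac{2B}{\epsilon},\ \frac{64L_i\,[K(\epsilon+E_{i-1})+2D_i]}{\epsilon^2}\right\},
\qquad r_i\ge\frac{16\sigma_i}{\epsilon^2}.
$$

*Then, for every $i\ge1$,*

$$
\mathbb E\,R_{G_i}(\bar\alpha_i)\le\epsilon,
\qquad
\mathbb E f(\bar\alpha_i)-f^*\le K\big(\epsilon+\mathbb E[E_i]\big).
$$

**Corollary 1** (Global convergence). *If Assumption 4.3 also holds, then $\limsup_{N\to\infty}\mathbb E f(\bar\alpha_N)-f^*\le K\epsilon$.*

Since $\bar\alpha_i$ is a uniformly chosen iterate, the first bound in Theorem 6 controls the average residual in episode $i$. The iteration count has order $L_i(E_{i-1}+D_i)\epsilon^{-2}$, plus a term of order $\epsilon^{-1}$. Such a term appears in the proof of WLZ, although their statement omits it. The convention $E_0=B$ pays for the first episode, which has no warm start. The proofs are in Appendices B.4 and B.5.

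## 5 An Example

One MDP shows that both the differentiability hypothesis and the boundary correction are needed. Let the states and the actions be $\{0,1\}$, and set

$$
P_\theta(1\mid s,a)=\theta\in[\tfrac14,\tfrac34],\qquad
\pi_\alpha(1\mid s)=\alpha,\qquad
F(\lambda,P_\theta)=\theta\big((1-\gamma)(\lambda_{01}+\lambda_{11})-\tfrac12\big).
$$

Then $C(\alpha,\theta)=\theta(\alpha-\frac12)$. Take a uniform prior, so that every posterior has a positive density. Let $\rho$ be conditional value-at-risk at level $\frac12$, whose envelope consists of the densities bounded by $2$. If $m_-<m_+$ are the conditional means of $\theta$ below and above its posterior median, then

$$
G(\alpha)=\max\{m_-(\alpha-\tfrac12),\ m_+(\alpha-\tfrac12)\}.
$$

**Differentiability.** For $W=[\frac14,\frac34]$, the hypotheses of Theorem 2 of WLZ hold, but $G$ has no derivative at $\frac12$.

**The boundary.** For $W=[\frac35,\frac45]$, the hypotheses of Theorem 4 of WLZ hold, but $|G'|=m_+\ge\frac14$ throughout $W$. No algorithm with output in $W$ can make the gradient norm tend to zero. The residual $R_G$ does vanish at the minimizer $\frac35$.

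## 6 Conclusions

The convergence rate of Bayesian risk policy gradient follows from a first-order condition and a single telescoping inequality. The only property of the risk measure used is that it is a maximum of expectations. Because the inequality controls the constrained residual directly, it also yields the episodic guarantee when the optimal policy lies on the boundary.

## Appendix A: Discussion on Differences from Earlier Proofs

**The gradient formula.** WLZ follow Tamar et al. (2015) in forming a Lagrangian. They use Slater's condition, strong duality and separability of $L_q$, and then apply the saddle-point theorem of Milgrom and Segal (2002). Multipliers are useful for Tamar et al. because their envelope moves with the policy. Here the envelope is fixed, and all four steps can be removed. The argument in Appendix B.1 is the classical one for a fixed choice set, found in Theorems 1 and 2 of Milgrom and Segal. We write it out in full.

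**The rate.** The descent argument of WLZ uses two Young inequalities and a comparison point that may be infeasible. The closest proofs that handle the constraint are the following.

- Ghadimi et al. (2016, Theorem 2 and Corollary 3) first bound the sampled steps. This uses Lipschitz continuity of the projection, and unbiasedness to remove a cross term. They then pass to the true gradient mapping, $(\alpha-\operatorname{Proj}_W(\alpha-\tau\nabla G(\alpha)))/\tau$. At $\tau=1/(2L)$, they bound its mean squared norm by $8L\Delta/T+6\sigma/r$.
- Xu et al. (2019, Theorem 2) bound the residual, for step sizes below $1/(2L)$. They expand the squared norm of the same vector $v$ as in Appendix B.3 and are left with a multiple of the squared step length. A separate telescoping estimate controls that term.

Both papers treat more general composite problems. Both follow the familiar pattern of a decrease estimate combined with an error estimate (see Attouch et al., 2013).

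Our proof needs no bound on the steps, no cancellation in expectation and no conversion between stationarity measures. It also controls the gradient mapping, whose norm is at most $R_G(\alpha)$: the projection is nonexpansive, and $\alpha=\operatorname{Proj}_W(\alpha+\tau w)$ for $w\in\mathcal N(\alpha)$.

Squaring the optimality condition at the new point is a device used for convex problems by Nesterov (2013). What we add is that the lower Taylor bound at that point absorbs the step length exactly, even with nonconvexity and gradient error. We have not seen Lemma 4.1 in this form. It can hold with equality: for $G(\alpha)=-\alpha^2/2$, $W=[-5,5]$, $L=1$, $\alpha=3$ and $z=-2$, both sides equal $16$.

**The episodic results.** Appendix B.4 uses the classical likelihood-ratio argument for posterior concentration (Berk, 1966; Shapiro et al., 2023). Inequality (6) below is gradient domination under hidden convexity; compare Fatkhullin et al. (2024, Proposition 2). The idea of moving along a segment of occupancy measures comes from Zhang et al. (2020, 2021). Our derivation differentiates neither $\lambda$ nor $F$.

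## Appendix B: Proof Details

### B.1 Proof of Theorem 2

For $\xi\in\mathcal U$, put $G_\xi(\beta)=\mathbb E_\mu[\xi\,C(\beta,\cdot)]$. The difference quotients of the integrand are dominated by $B\xi$. Thus $G_\xi$ is differentiable, with gradient $\mathbb E_\mu[\xi\nabla C(\beta,\cdot)]$.

(a) The function $G-G_{\xi_\alpha}$ is nonnegative and vanishes at $\alpha$. Its gradient at $\alpha$ is therefore zero, which says that $\nabla G(\alpha)=g(\alpha)$.

(b) Every $G_\xi$ is $B$-Lipschitz on $W$, and so is their maximum $G$. Hence $\varphi(\tau)=G(\alpha+\tau(\beta-\alpha))$ is absolutely continuous on $[0,1]$. The argument of (a), applied in the variable $\tau$, gives $\varphi'(\tau)=\langle g(\alpha+\tau(\beta-\alpha)),\beta-\alpha\rangle$ at every $\tau\in(0,1)$ where $\varphi'$ exists. Integrating proves (b). ∎

### B.2 Proof of Theorem 3

The error $\widehat g(\alpha)-g(\alpha)$ is the average of $r$ independent centered vectors, each with second moment at most $\sigma$. Its second moment is therefore at most $\sigma/r$. ∎

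### B.3 Proofs of Lemma 4.1 and Theorem 4

*Proof of Lemma 4.1.* Put

$$
u=\alpha-\alpha^+,\qquad w=2Lu-z,\qquad v=\nabla G(\alpha^+)+w,\qquad e=\|z-\nabla G(\alpha)\|.
$$

The optimality condition for the projection says that $w\in\mathcal N(\alpha^+)$. Hence $R_G(\alpha^+)\le\|v\|$ and $\langle w,u\rangle\le0$. The latter inequality and Taylor's bound at $\alpha^+$ give

$$
\langle v,u\rangle-\tfrac L2\|u\|^2\ \le\ \langle\nabla G(\alpha^+),u\rangle-\tfrac L2\|u\|^2\ \le\ G(\alpha)-G(\alpha^+).\tag{3}
$$

Since $v-2Lu=\nabla G(\alpha^+)-z$, we also have

$$
\|v-2Lu\|^2\le(L\|u\|+e)^2\le2L^2\|u\|^2+2e^2 .
$$

Expanding the left side and rearranging yields

$$
\|v\|^2\le4L\big(\langle v,u\rangle-\tfrac L2\|u\|^2\big)+2e^2 .\tag{4}
$$

Substituting (3) into (4) proves the lemma. ∎

*Proof of Theorem 4.* Theorems 2(a) and 3, applied conditionally on $\alpha_t$, give $\mathbb E\|\widehat g(\alpha_t)-\nabla G(\alpha_t)\|^2\le\sigma/r$. Apply Lemma 4.1 with $\alpha=\alpha_t$ and $z=\widehat g(\alpha_t)$, and average over $t=0,\dots,T-1$:

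$$
\frac1T\sum_{t=1}^{T}\mathbb E\big[R_G(\alpha_t)^2\big]\le\frac{4L\Delta}{T}+\frac{2\sigma}{r}.
$$

Since $R_G(\alpha_0)\le\|g(\alpha_0)\|\le B$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\,R_G(\alpha_{\rm out})\le\frac BT+\frac1T\sum_{t=1}^{T}\mathbb E\,R_G(\alpha_t)\le\frac BT+\sqrt{\frac{4L\Delta}{T}+\frac{2\sigma}{r}}.\qquad∎
$$

*Remark.* WLZ use one symbol for $\nabla G$ and for the integral $g$, so their Assumption F.1 can also be read as Lipschitz continuity of $g$. Under that reading, Theorem 2(b) supplies the Taylor bound in (3). The proof then goes through with $g$ in place of $\nabla G$, and uses no hypothesis outside $W$.

### B.4 Proof of Theorem 5

Let $\Theta^*=\{\theta:P_\theta=P_{\theta^*}\}$ and $\delta(\theta)=\operatorname{dist}(\theta,\Theta^*)$. We have $C(\cdot,\theta)=f$ for $\theta\in\Theta^*$, so both $|C(\alpha,\theta)-f(\alpha)|$ and $\|\nabla C(\alpha,\theta)-\nabla f(\alpha)\|$ are at most $M\delta(\theta)$. Integrate these bounds against $\xi_\alpha\,d\mu_i$, where $\xi_\alpha$ is a maximizer for $\mu_i$. Theorem 2(a) and Hölder's inequality give

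$$
\max\{D_i,E_i\}\le MB_q\,\|\delta\|_{L_p(\mu_i)}.\tag{5}
$$

Let $n_{sa}$ and $n_{sas'}$ be the counts among the first $n$ observed transitions. The posterior after these transitions is $\nu_n(d\theta)\propto e^{-nH_n(\theta)}\mu_0(d\theta)$, where

$$
H_n(\theta)=\sum_{s,a,s'}\frac{n_{sas'}}{n}\log\frac{P_{\theta^*}(s'\mid s,a)}{P_\theta(s'\mid s,a)} .
$$

The sum runs over the common support, and the logarithms are bounded by continuity and compactness.

Each difference $n_{sas'}-n_{sa}P_{\theta^*}(s'\mid s,a)$ is a martingale with bounded increments. By the strong law for such martingales, it is $o(n)$ almost surely. Therefore, almost surely and uniformly in $\theta$,

$$
H_n(\theta)=\sum_{s,a}\frac{n_{sa}}{n}J_{sa}(\theta)+o(1),
\qquad
J_{sa}(\theta)=\mathrm{KL}\big(P_{\theta^*}(\cdot\mid s,a)\,\|\,P_\theta(\cdot\mid s,a)\big).
$$

The function $J=\sum_{s,a}J_{sa}$ is continuous and nonnegative, and its zero set is $\Theta^*$. By Assumption 4.3(3), almost every sample path has a constant $c>0$ such that $cJ-o(1)\le H_n\le J+o(1)$. For every $b>0$, it follows that

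$$
\nu_n(J\ge b)\le\frac{e^{-ncb+o(n)}}{\mu_0(J<cb/2)\,e^{-ncb/2}}\longrightarrow0 .
$$

The denominator is positive because $\{J<cb/2\}$ is a neighborhood of $\theta^*$.

For each $\varepsilon>0$, $J$ is bounded away from zero on the compact set $\{\delta\ge\varepsilon\}$. Thus $\nu_n(\delta\ge\varepsilon)\to0$. Since $\delta$ is bounded and $(\mu_i)$ is a subsequence of $(\nu_n)$, the right side of (5) tends to zero. Finally, $0\le f(\alpha_i^*)-f^*\le2D_i$. ∎

### B.5 Proofs of Theorem 6 and Corollary 1

Fix $\alpha\in W$ and take $\beta_\tau$ from Assumption 4.4, so that $\|\beta_\tau-\alpha\|\le K\tau$. Convexity of $F$, differentiability of $f$ and (1) give

$$
\tau\big(f(\alpha)-f^*\big)\le f(\alpha)-f(\beta_\tau)=\langle\nabla f(\alpha),\alpha-\beta_\tau\rangle+o(\tau)\le\tau KR_f(\alpha)+o(\tau).
$$

Dividing by $\tau$ and letting $\tau\downarrow0$, we obtain

$$
f(\alpha)-f^*\le KR_f(\alpha).\tag{6}
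$$

Put $X_0=0$ and $X_i=R_{G_i}(\bar\alpha_i)$. We have $R_f\le B=E_0$, and the triangle inequality gives $R_f\le R_{G_i}+E_i$ for $i\ge1$. Hence, on every sample path,

$$
f(\bar\alpha_i)-f^*\le K(X_i+E_i)\qquad(i\ge0).\tag{7}
$$

The initial gap in episode $i$ therefore satisfies

$$
G_i(\bar\alpha_{i-1})-\min_WG_i\le K(X_{i-1}+E_{i-1})+2D_i\le\Big(1+\frac{X_{i-1}}{\epsilon}\Big)\big[K(\epsilon+E_{i-1})+2D_i\big].
$$

Let $\mathcal F_i$ be the history just before the first gradient step of episode $i$. It determines $G_i$, $\bar\alpha_{i-1}$, $X_{i-1}$, $t_i$ and $r_i$. Apply Theorem 4 conditionally on $\mathcal F_i$. The choices of $t_i$ and $r_i$ give

$$
\mathbb E[X_i\mid\mathcal F_i]\le\frac\epsilon2+\sqrt{\frac{\epsilon^2+\epsilon X_{i-1}}{16}+\frac{\epsilon^2}{8}} .
$$

By Jensen's inequality, $\mathbb EX_{i-1}\le\epsilon$ implies $\mathbb EX_i\le\epsilon$. Induction from $X_0=0$ proves the first bound of Theorem 6, and taking expectations in (7) proves the second.

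For Corollary 1, note that $E_N\le2B$, and that $E_N\to0$ almost surely by Theorem 5. Bounded convergence gives $\mathbb E[E_N]\to0$. ∎
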